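# Sharp Convergence Exponents of Discrete Approximations for Controlled Polyhedral Sweeping Processes with Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast discrete approximations of time-delayed sweeping control problems converge. We consider free-endpoint Mayer problems over a fixed convex polyhedron, with a compact and possibly nonconvex control set, a Lipschitz time-varying state delay, and constant control delays. They are discretized by the projected Euler scheme with step $h$, the control delays being rounded so that their integer relations are preserved. Errors are measured for optimal values and for trajectory sets in the uniform norm.

If the control delays are absent or commensurate, the error is $O(h)$. If they have rational rank $d\ge2$, the scheme still converges. Under a Diophantine condition valid almost everywhere, its error is at most $h^{3/(3d-1)}+\kappa^{1/2}+\lambda^{-1}$ up to a logarithmic factor, where $\kappa$ and $\lambda$ are explicit arithmetic characteristics of the rounded delays. For $d$ independent delays satisfying this condition and not exceeding one sixth of the horizon, a single problem attains the bound on all fine uniform meshes, up to a logarithmic factor. This problem is continuous but not Lipschitz in the control. For almost all such delays, the worst-case convergence exponent is $1/d$ over all uniform meshes and $\min\{1/2,\,3/(3d-1)\}$ over dyadic ones.

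## 1. Introduction

Discrete approximations are a principal means of computing optimal controls, and the first quantitative question about them is how the error depends on the mesh size. We study this question for systems that combine discontinuous dynamics, nonconvex control sets, and delays.

The dynamics are perturbations of Moreau's *sweeping process* $-\dot x(t)\in N_{C(t)}(x(t))$; see [18] and the survey [5]. Discrete approximations of controlled sweeping processes were developed in [7, 8], among other works. Mordukhovich, D. Nguyen, T. Nguyen, Ortiz-Robinson and Ríos [17] brought a time-varying state delay into this theory. For a fixed polyhedron, they obtained strong $W^{1,2}\times L^2$-approximations of feasible processes with controls of bounded variation and of relaxed local minimizers. Their discrete problems contain the minimizer that is being approximated, and no rate of convergence is given. This leaves open the accuracy of a scheme that uses only the problem data.

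We address this issue for the following problem, in which the control may be delayed as well:

$$
\begin{aligned}
&\text{minimize }\ \varphi(x(T))\ \text{ subject to}\\
&-\dot x(t)\in N_C(x(t))+g\big(t,x(t),x(t-\delta(t)),u[t]\big),\quad u(t)\in U\quad\text{a.e. }t\in[0,T],\\
&x(s)=\phi(s)\ \text{ for }s\in[-\Delta,0],\qquad u(s)=u_*\ \text{ for }s<0 .
\end{aligned}\tag{$\mathcal P$}
$$

Here $u[t]:=(u(t-\nu\cdot\tau))_{\nu\in\mathcal S}$, the set $\mathcal S\subset\mathbb Z^d$ is finite, and $\tau=(\tau_1,\dots,\tau_d)$ has positive, rationally independent components. Every finite family of constant delays can be written in this way by choosing a basis of the additive group that it generates. Commensurate delays correspond to $d=1$. The optimal control problem of [17] is the case $d=1$, $\mathcal S=\{0\}$.

Let $h=T/N$, and let $m\in\mathbb Z^d$ be obtained by rounding each $\tau_j/h$ to a nearest integer. The scheme replaces the delay $\nu\cdot\tau$ by $\nu\cdot m$ steps. For $d=1$ we prove that its error is $O(h)$, without convexity or regularity assumptions on the controls (Theorem 3.4). For $d\ge2$ put

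$$
\kappa:=\operatorname{dist}(\tau,\mathbb Rm),\qquad
\lambda:=\min\{|\nu|\;:\;\nu\in\mathbb Z^d\setminus\{0\},\ \nu\cdot m=0\},\qquad
\mu:=\frac3{3d-1},
$$

where $|\nu|$ is the maximum norm, and define

$$
\varepsilon_h:=h^{\mu}+\kappa^{1/2}+\lambda^{-1}. \tag{1.1}
$$

Our main result identifies $\varepsilon_h$ as the worst-case error on each fine mesh, up to powers of $\log(1/h)$. The upper bound (Theorem 3.5) requires a mild Diophantine condition on $\tau_2/\tau_1$. The lower bound (Theorem 4.2) holds under the same condition when the control delays are $\tau_1,\dots,\tau_d\le T/6$. It uses a perturbation that is merely continuous in the control, as the standing assumptions of [17] allow.

For almost all such delays, it follows that the convergence exponent is $1/d$ over all uniform meshes. This exponent is already attained by a problem that is quadratic in the control. On the dyadic meshes used in [17], the exponents for $d=2,3,4,\dots$ are $1/2,\ 3/8,\ 3/11,\dots$ (Theorem 5.1).

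The three terms of (1.1) have the following origin. The times $t+\nu\cdot\tau$ lying in $[0,T]$ form a $(d-1)$-dimensional slab in $\mathbb Z^d$. A control is a family of configurations on such slabs, and the mesh has only $N$ sites on which to reproduce them.

- Rounding creates closed loops of length about $\lambda$, and cutting them costs $\lambda^{-1}$.
- Over $R$ steps in the slab, true time and mesh time drift apart by $R\kappa$. Resynchronizing them costs $1/R$, which leads to $\kappa^{1/2}$.
- A mixture of $M$ configurations reproduces the integrated perturbation with error about $M^{-3/2}$. The interfaces between them cost $(Mh)^{1/(d-1)}$, and balancing the two gives $h^\mu$.

Let us comment on earlier work. For undelayed Lipschitz differential inclusions, the Euler scheme has order one in the convex case [10] and at least order $1/2$ in the nonconvex case [13]. First-order estimates for finitely many vector fields are given in [21, 22]. Numerical methods for control delays commonly assume commensurability [12], which permits a reduction to an undelayed system [14]. For general delays there is a qualitative theory of relaxation [19, 20, 23, 24] and of necessary conditions [3]. Oscillating controls adapted to several delays are familiar from that theory. We are not aware of earlier sharp error estimates for nonconvex problems with incommensurate control delays, even when $C=\mathbb R^n$.

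Our proofs use three published results [1, 11, 15], stated below. They also borrow random partitions from [6], iterated rounding from [2], and an isoperimetric argument from [9]. The use of discrepancy theory to sparsify convex combinations follows the spirit of [16].

Section 2 formulates the assumptions and the scheme, and reduces the error analysis to a comparison of integrals with sums. Section 3 proves the upper estimates, and Section 4 proves their sharpness. Section 5 computes the exponents for typical delays. Section 6 lists some open questions.

## 2. Well-Posedness and Discrete Approximations

The following *standing assumptions* are in force throughout.

**(H1)** $C\subset\mathbb R^n$ is a nonempty convex polyhedron, possibly $\mathbb R^n$. The set $U$ is a compact subset of a Euclidean space, $u_*\in U$, and $\varphi$ is locally Lipschitz.

**(H2)** The mapping $g(t,x,y,w)$ is continuous. It is Lipschitz in $(t,x,y)$ on bounded sets and has at most linear growth in $(x,y)$, both uniformly in $w\in U^{\mathcal S}$.

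**(H3)** The functions $\delta:[0,T]\to[0,\Delta]$ and $\phi:[-\Delta,0]\to\mathbb R^n$ are Lipschitz, and $\phi(0)\in C$.

**(H4)** The numbers $\tau_1,\dots,\tau_d>0$ are linearly independent over $\mathbb Q$, and $\nu\cdot\tau\ge0$ for all $\nu\in\mathcal S$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the problem data, as do the constants in $O(\cdot)$. The step $h$ is always assumed sufficiently small, and $L:=\log(1/h)$. We write $\{s\}$ for the fractional part of $s$ and $\|s\|_{\mathbb Z}$ for its distance to $\mathbb Z$.

Put $t_i:=ih$, and call the integers $0\le i<N$ *sites*. A discrete control assigns $v_i\in U$ to each site. Set $v_i:=u_*$ for all other integers and $v[i]:=(v_{i-\nu\cdot m})_{\nu\in\mathcal S}$. The discrete problem is to minimize $\varphi(x^N)$ subject to

$$
x^{i+1}=\Pi_C\Big(x^i-h\,g\big(t_i,x^i,x_h(t_i-\delta(t_i)),v[i]\big)\Big),\qquad x^0=\phi(0). \tag{$\mathcal P_h$}
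$$

Here $\Pi_C$ is the Euclidean projection, and $x_h$ is the piecewise linear interpolant of $(x^i)$, extended by $\phi$.

Let $V$ and $V_h$ be the infima in $(\mathcal P)$ and $(\mathcal P_h)$. Let $\mathcal E_h$ be the Hausdorff distance in $\mathcal C([0,T];\mathbb R^n)$ between their sets of feasible trajectories. We shall use the orthogonal decomposition

$$
\tau=h'm+\rho,\qquad \rho\cdot m=0,\qquad \|\rho\|=\kappa\le Kh,\qquad |h'-h|\le Kh^2. \tag{2.1}
$$

The two bounds follow from $\|\tau-hm\|\le Kh$. If $d=1$, then $\rho=0$.

Dupuis and Ishii [11] proved that the Skorokhod map with normal reflection on a convex polyhedron is Lipschitz in the supremum norm, on right-continuous inputs with left limits. If $C$ has empty interior, one first projects the inputs onto its affine hull. Applying this result to an absolutely continuous input and a step input gives the next lemma.

**Lemma 2.1.** *There is $K_C$, depending only on $C$, with the following property. If $-\dot y\in N_C(y)+f$ a.e. with $f\in L^\infty$, and if $y^0=y(0)$ and $y^{i+1}=\Pi_C(y^i-hf_i)$, then for all $k\le N$*

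$$
\max_{l\le k}\|y(t_l)-y^l\|\le K_C\Big(h\|f\|_\infty+\max_{l\le k}\Big\|\int_0^{t_l}f\,dt-h\sum_{i<l}f_i\Big\|\Big).
$$

**Lemma 2.2.** *Every measurable control generates a unique trajectory of $(\mathcal P)$. All trajectories of $(\mathcal P)$ and $(\mathcal P_h)$ are bounded and Lipschitz with a common constant, so that $|V-V_h|\le K\mathcal E_h$.*

*Let $x$ and $x_h$ correspond to $u$ and $v$, let $z$ be either of them, and put $G(t,w):=g(t,z(t),z(t-\delta(t)),w)$. Then $G$ is bounded by $K$ and $K$-Lipschitz in $t$, and*

$$
\|x-x_h\|_\infty\le K(h+D),\qquad D:=\max_{k\le N}\Big\|\int_0^{t_k}G(t,u[t])\,dt-h\sum_{i<k}G(t_i,v[i])\Big\|. \tag{2.2}
$$

**Proof.** The inclusion $-\dot y\in N_C(y)+f$, $y(0)=\phi(0)$, has a unique solution. It satisfies $\|\dot y\|\le\|f\|$ a.e., and two such solutions differ at time $t$ by at most $\int_0^t\|f-\tilde f\|$; see [4]. Picard iteration and Gronwall's lemma give the assertions on $(\mathcal P)$. The discrete bounds follow in the same way, since $\|\Pi_C(x^i-hf_i)-x^i\|\le h\|f_i\|$. The properties of $G$ then follow from (H2) and (H3).

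Put $E_k:=\max_{l\le k}\|x(t_l)-x^l\|$. On the $i$-th mesh interval, the perturbations in $(\mathcal P)$ and $(\mathcal P_h)$ differ from $G(t,u[t])$ and $G(t_i,v[i])$, respectively, by at most $K(E_i+h)$. Lemma 2.1 gives $E_k\le K(h+D+h\sum_{i<k}E_i)$, and the discrete Gronwall lemma yields (2.2). ∎

In what follows, controls are taken to be Borel functions extended by $u_*$ outside $[0,T)$. The mapping $G$ is extended to $t<0$ and $t>T$ by its values at $0$ and $T$.

## 3. Error Estimates for Discrete Approximations

We need two results on balancing vectors. The first is due to Bárány and Grinberg [1].

**Lemma 3.1.** *Let $W_1,W_2,\dots$ be subsets of the unit ball of a $q$-dimensional normed space, with $0\in\operatorname{co}W_r$ for all $r$. Then there are $w_r\in W_r$ such that $\|w_1+\dots+w_k\|\le2q$ for all $k$.*

The second is the partial coloring lemma of Lovett and Meka [15], with its tolerance parameter sent to zero by compactness.

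**Lemma 3.2.** *Let $\xi^0\in[-1,1]^P$, let $a_1,\dots,a_q\in\mathbb R^P$, and let $c_1,\dots,c_q\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le P/16$. Then there is $\xi\in[-1,1]^P$ with at least $P/2$ coordinates equal to $\pm1$ such that $|\langle\xi-\xi^0,a_j\rangle|\le c_j\|a_j\|$ for all $j$.*

We first pass from discrete controls to continuous-time ones.

**Proposition 3.3.** *Every trajectory of $(\mathcal P_h)$ lies within $K(h+\kappa^{1/2})$ of a trajectory of $(\mathcal P)$.*

**Proof.** Fix $v$ and define $G$ using $z=x_h$. For $t\in[h'i,h'(i+1))$ with $i\in\mathbb Z$, put $w(t):=v_i$ and $F(t):=G(t_i,v[i])$. If $\kappa=0$, the control $u:=w$ on $[0,T)$ gives $D\le Kh$.

Otherwise, let $R:=\lceil\kappa^{-1/2}\rceil$ and $\eta:=h+R\kappa$, and let $e_j$ be the unit vectors. By (H4) and Kronecker's theorem, for each $j$ there are arbitrarily large numbers $\omega_j$ such that $\omega_j\tau$ is within $R^{-2}$ of $e_j/R$ modulo $\mathbb Z^d$. Define

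$$
r(t):=\big(\lfloor R\{\omega_jt\}\rfloor\big)_{j=1}^d,\qquad u(t):=w\big(t-\rho\cdot r(t)\big)\quad\text{for }t\in[0,T).
$$

We have $r(t-\nu\cdot\tau)=r(t)-\nu$ for all $\nu\in\mathcal S$, unless some $\{\omega_jt\}$ is within $K/R$ of an integer or within $KR^{-2}$ of a multiple of $1/R$. These exceptional times have measure at most $K/R$.

Discard also the times within $K\eta$ of the points $\nu\cdot\tau$, where the control history intervenes. At the remaining times, (2.1) gives

$$
u(t-\nu\cdot\tau)=w\big(t-\rho\cdot r(t)-h'\nu\cdot m\big),\qquad \nu\in\mathcal S.
$$

Hence $G(t,u[t])=F(t-\rho\cdot r(t))+O(\eta)$ at those times.

Let $\omega_d,\dots,\omega_1$ tend to infinity one after another. Rapidly oscillating periodic functions converge weakly to their means, so

$$
\int_0^{t_k}F(t-\rho\cdot r(t))\,dt\to R^{-d}\!\!\sum_{r\in\{0,\dots,R-1\}^d}\int_0^{t_k}F(t-\rho\cdot r)\,dt=h\sum_{i<k}G(t_i,v[i])+O(\eta).
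$$

Thus $D\le K(\eta+1/R)$ for suitable $\omega_j$, and Lemma 2.2 applies. ∎

The next theorem covers, in particular, the problem of [17].

**Theorem 3.4.** *If $d=1$, then $\mathcal E_h\le Kh$.*

**Proof.** One direction is Proposition 3.3. For the other, fix $u$, define $G$ using $z=x$, and put $F(t):=G(t,u[t])$. Given $s_0,\dots,s_{m-1}\in[0,h')$, set

$$
\theta_i:=h'i+s_{i\bmod m},\qquad v_i:=u(\theta_i)\quad\text{for }0\le i<N.
$$

Since $h'm=\tau$, we have $v[i]=u[\theta_i]$ and hence $G(t_i,v[i])=F(\theta_i)+O(h)$.

Let $\bar F_i$ be the mean of $F$ over $[h'i,h'(i+1))$. The sets

$$
W_r:=\Big\{\big(F(h'(r+lm)+s)-\bar F_{r+lm}\big)_{0\le l\le N/m}\;:\;0\le s<h'\Big\},\qquad 0\le r<m,
$$

are uniformly bounded, lie in a space of bounded dimension, and contain $0$ in their convex hulls. Choose the $s_r$ by Lemma 3.1.

Each sum $\sum_{i<k}(F(\theta_i)-\bar F_i)$ consists of boundedly many components of the partial sums in that lemma, and so it is bounded. Since $h\sum_{i<k}\bar F_i=\int_0^{t_k}F\,dt+O(h)$, we obtain $D\le Kh$. ∎

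The equation $\dot x=t$ shows that this order cannot be improved.

For $d\ge2$, put $\alpha:=\tau_2/\tau_1$ and consider the following condition.

**(D)** There is $\gamma>0$ such that $\|q\alpha\|_{\mathbb Z}\ge\gamma q^{-3/2}$ for all integers $q\ge1$.

It holds for almost every $\alpha$ by the Borel–Cantelli lemma, and for every algebraic irrational $\alpha$ by Roth's theorem.

**Theorem 3.5.** *Let $d\ge2$.*

**(i)** *We have $\mathcal E_h\le K(h^{1/d}+\lambda^{-1})L^{3/2}$. Moreover, $\mathcal E_h\to0$ as $h\to0$.*

**(ii)** *If* (D) *holds, then $\mathcal E_h\le K\varepsilon_hL^{3/2}$.*

**Proof.** By Proposition 3.3, it suffices to approximate the trajectory $x$ of a given control $u$. Define $G$ using $z=x$, and put $F(t):=G(t,u[t])$.

We use two parameters, to be chosen in Step 5. The first is a power of two $R\le N$ with $\max_{\nu\in\mathcal S}|\nu|<R\le\lambda/2$. The second is an integer $1\le M\le R$. Write $\Lambda:=\{0,\dots,R-1\}^d$ and $\eta:=h+R\kappa$.

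**Step 1:** *Cutting the mesh into tiles.* The map $\ell\mapsto\ell\cdot m$ is injective on $\Lambda$. Give the integers independent labels, uniformly distributed in $[0,1]$. Let $a(i)$ be the element of $\{i-\ell\cdot m:\ell\in\Lambda\}$ with the least label, and write $i=a(i)+\ell_i\cdot m$ with $\ell_i\in\Lambda$.

For $\nu\in\mathcal S$, the two sets that define $a(i)$ and $a(i-\nu\cdot m)$ have $R^d$ elements each and differ in at most $KR^{d-1}$ elements. Thus $a(i)\ne a(i-\nu\cdot m)$ with probability at most $K/R$. Fix labels for which this happens, for some $\nu\in\mathcal S$, at no more than $KN/R$ sites.

A *tile* is the set of all sites with a given value of $a$. If $i$ and $i-\nu\cdot m$ lie in one tile, then $\ell_i-\nu-\ell_{i-\nu\cdot m}$ is orthogonal to $m$ and has norm less than $\lambda$. Therefore

$$
\ell_{i-\nu\cdot m}=\ell_i-\nu. \tag{3.1}
$$

Within a tile, fixing all but the $j$-th coordinate of $\ell_i$ leaves at most $N/m_j+1\le K$ sites. Hence a tile has at most $KR^{d-1}$ sites, and at most $KR^{d-2}$ of them have a prescribed value of a given coordinate.

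Choose $0=k_0<\dots<k_M=N$ with gaps at most $2N/M$. Let $\Gamma$ be the largest number of sites of one tile in one interval $[k_l,k_{l+1})$.

**Step 2:** *Sampling the control.* For $\sigma=(b,s)\in\Lambda\times[0,h')$, let $r_i(\sigma)\in\Lambda$ be the coordinatewise residue of $\ell_i+b$ modulo $R$, and put

$$
\theta_i(\sigma):=h'i+s+\rho\cdot r_i(\sigma)=t_i+O(\eta).
$$

Say that $i$ *wraps* for $\sigma$ if $r_i(\sigma)-\nu\notin\Lambda$ for some $\nu\in\mathcal S$. If $i$ does not wrap and $i-\nu\cdot m$ lies in its tile, then (2.1) and (3.1) give

$$
\theta_{i-\nu\cdot m}(\sigma)=\theta_i(\sigma)-\nu\cdot\tau. \tag{3.2}
$$

Let $y_i(\sigma)\in\mathbb R^{n+1}$ consist of $F(\theta_i(\sigma))$ and the indicator that $i$ wraps. If $\sigma$ is uniformly distributed, then each $r_i(\sigma)$ is uniform on $\Lambda$ and independent of $s$. Consequently,

$$
h'\sum_{i<k}\mathbb E\,F(\theta_i)=R^{-d}\sum_{r\in\Lambda}\int_{\rho\cdot r}^{\rho\cdot r+h'k}F\,dt,
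$$

and each site wraps with probability at most $K/R$. It follows that

$$
h\sum_{i<k}\mathbb E\,y_i=\Big(\int_0^{t_k}F\,dt,\ 0\Big)+O(\eta+1/R)\qquad\text{for all }k\le N. \tag{3.3}
$$

By Carathéodory's theorem, there is a distribution $p$ of $\sigma$ with at most $(n+1)N+1$ atoms that has the same means $\mathbb E\,y_i$ at all sites.

**Step 3:** *Choosing one sample for each block.* We maintain a partition of the sites into *blocks*. Each block $B$ consists of the sites of a tile for which $\ell_i$ lies in a given dyadic subcube of $\Lambda$. It carries a finitely supported distribution $p_B$, and it is *undecided* if $p_B$ has more than one atom. Put

$$
Y(k):=h\sum_B\ \sum_{i\in B,\ i<k}\ \sum_\sigma p_B(\sigma)\,y_i(\sigma).
$$

Initially the blocks are the tiles and $p_B=p$, so $Y(k)$ is the left side of (3.3).

In each block, group the atoms into disjoint pairs, leaving at most one unpaired. Let $P$ be the total number of pairs, and let $Z:=\sum_B(\#\operatorname{supp}p_B-1)$. Then $P\le Z\le2P$. Set $P_0:=16((n+1)M+1)$. We repeat the following two operations, forming the pairs anew each time.

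*Rounding, when $P\ge P_0$.* Write the weights of a pair of total weight $w$ as $w(1\pm\xi)/2$. Then $Y$ is an affine function of these $P$ variables $\xi\in[-1,1]$. Apply Lemma 3.2 to the gradients of the following functions:

- the coordinates of $Y(k_1),\dots,Y(k_M)$, with $c_j=0$;
- the coordinates of $Y(k)-Y(k_l)$ for $k_l<k<k_{l+1}$, with $c_j=4\sqrt{\log((n+1)N)}$.

The hypothesis of the lemma holds because $P\ge P_0$. The weights $w$ within a block sum to at most one. Hence, with $J=[k_l,k_{l+1})$, a gradient of the second kind has squared norm at most

$$
Kh^2\sum_B\big(\#(B\cap J)\big)^2\le Kh^2\,\Gamma\,\#J\le Kh\Gamma/M .
$$

The operation therefore changes each $Y(k)$ by at most $K(Lh\Gamma/M)^{1/2}$. It removes at least $P/2$ atoms, and so multiplies $Z$ by at most $3/4$.

*Splitting, when $P<P_0$.* There are fewer than $P_0$ undecided blocks. Split each of them by bisecting its cube in all directions, and let the parts inherit $p_B$. This leaves $Y$ unchanged and gives $Z\le2^{d+1}P_0$.

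Initially $Z\le KN^2$. Thus at most $KL$ roundings precede the first splitting, and at most $K$ roundings follow each splitting. We stop after $\log_2R$ splittings and the roundings that follow the last one. At that point fewer than $P_0$ blocks are undecided, and each of them is a single site. Choose their atoms arbitrarily.

Every block now carries a single sample. The total change of each $Y(k)$ is at most

$$
K\big(L^{3/2}(h\Gamma/M)^{1/2}+Mh\big). \tag{3.4}
$$

**Step 4:** *The discrete control and its error.* Let $\sigma_i$ be the sample of the block containing $i$, and set $v_i:=u(\theta_i(\sigma_i))$. Call $i$ *cut* if, for some $\nu\in\mathcal S$, the integer $i-\nu\cdot m$ is a site in another block.

At most $KN/R$ sites were cut initially. Splitting a block cuts a new site $i$ only if a coordinate of $\ell_i$ is within $K$ of the corresponding coordinate of the cube's center. By Step 1 there are at most $KR^{d-2}$ such sites. Hence the total number of cut sites is at most $K(N/R+MR^{d-2}L)$.

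Suppose that $i$ is not cut, that it does not wrap for $\sigma_i$, and that $t_i$ is not within $K\eta$ of any $\nu\cdot\tau$ with $\nu\in\mathcal S$. Then $v[i]=u[\theta_i(\sigma_i)]$. Indeed, the components with $i-\nu\cdot m\ge0$ agree by (3.2), and the others equal $u_*$ on both sides. Thus $G(t_i,v[i])=F(\theta_i(\sigma_i))+O(\eta)$.

The number of wrapping sites, multiplied by $h$, is the last coordinate of the final $Y(N)$. Combining these facts with (3.3) and (3.4) gives

$$
D\le K\Big(h+R\kappa+\frac1R+hMR^{d-2}L+L^{3/2}\Big(\frac{h\Gamma}M\Big)^{1/2}\Big). \tag{3.5}
$$

**Step 5:** *Choice of the parameters.* A relation $\nu\cdot m=0$ implies $|\nu\cdot\tau|\le K|\nu|h$. By (H4), therefore, $\lambda\to\infty$ as $h\to0$. Keeping $R=M$ fixed in (3.5) gives $\limsup_{h\to0}\mathcal E_h\le K/R$. Since $R$ is arbitrarily large, $\mathcal E_h\to0$.

Put $\varepsilon:=h^{1/d}+\lambda^{-1}$ in case (i) and $\varepsilon:=\varepsilon_h$ in case (ii). Choose a power of two $R\in[1/(4\varepsilon),1/(2\varepsilon)]$. In both cases $R\kappa\le K/R$.

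In case (i) take $M=R$. Since $h\le R^{-d}$ and $\Gamma\le KR^{d-1}$, estimate (3.5) gives $D\le KL^{3/2}/R$.

In case (ii) take $M=\lceil R^{2/3}\rceil$. We claim that

$$
\Gamma\le KR^{d-1}/M. \tag{3.6}
$$

For the sites of one tile in one interval $[k_l,k_{l+1})$, the numbers $\ell_i\cdot\tau=h'(i-a(i))+\ell_i\cdot\rho$ lie in an interval of length $K/M$. Fix the last $d-2$ coordinates of $\ell_i$. It remains to count the integer pairs $(j_1,j_2)$ with $0\le j_2<R$ for which $j_1+j_2\alpha$ lies in a given interval of length $K/M$.

Dirichlet's theorem gives coprime integers $p',q$ with $1\le q\le R$ and $|q\alpha-p'|\le1/R$. By (D), $q\ge cM$. When $j_2$ runs over $q$ consecutive integers, the numbers $j_1+j_2\alpha$ lie within $1/R$ of distinct points of a translate of $q^{-1}\mathbb Z$. Thus at most $q(K/M+2/R)+1\le Kq/M$ of them fall in the given interval. There are at most $2R/q$ such runs, which proves (3.6).

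Finally, $h\le R^{-(d-1/3)}$ in case (ii). Hence $hMR^{d-2}\le K/R$ and $h\Gamma/M\le KR^{-2}$. Again (3.5) gives $D\le KL^{3/2}/R$, and Lemma 2.2 completes the proof. ∎

Applying Proposition 3.3 to an optimal control of $(\mathcal P_h)$ produces a feasible control for $(\mathcal P)$ whose cost exceeds $V$ by no more than these error bounds.

## 4. Sharpness of the Error Estimates

In this section $d\ge2$, $\mathcal S=\{0,e_1,\dots,e_d\}$, and $\tau_*:=\max_j\tau_j\le T/6$. Fix a smooth function $\chi:[0,T]\to[0,1]$ that vanishes on $[0,\tau_*]$ and equals one on $[2\tau_*,T]$. Call a site *inner* if $t_i\ge2\tau_*$. Let $W$ be the set of $m_1$ consecutive integers beginning with $\lceil7\tau_*/(2h)\rceil$, and put $m_*:=\max_jm_j$.

Let $\nu\in\mathbb Z^d$ satisfy $|\nu\cdot m|\le m_*$. For each $j$ take $|\nu_j|$ steps equal to $(\operatorname{sign}\nu_j)m_j$. These steps can be ordered so that all partial sums lie in $[-m_*,m_*]$. Indeed, while steps of both signs remain, take a negative one exactly when the current sum is nonnegative. The remaining steps lead monotonically to $\nu\cdot m$.

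Fix such an order. Starting at $i\in W$, it defines the *$\nu$-path* from $i$ to $i+\nu\cdot m$, which consists of inner sites. For any set $B$ of sites,

$$
\#\{i\in W:\text{ the }\nu\text{-path from }i\text{ meets }B\}\le(d|\nu|+1)\,\#B. \tag{4.1}
$$

We begin with the term $\lambda^{-1}$. Let $U=\{-1,1\}^d$, and let $J_j$ change the sign of the $j$-th coordinate. With $C=\mathbb R$, consider the problem

$$
\text{minimize }x(T),\qquad \dot x(t)=\chi(t)\sum_{j=1}^d\|u(t)-J_ju(t-\tau_j)\|^2,\qquad x(0)=0. \tag{4.2}
$$

**Proposition 4.1.** *Problem (4.2) has $V=0$ and $V_h\ge c/\lambda$. Moreover, every control with at most $N$ discontinuities has cost at least $cN^{-1/(d-1)}$.*

**Proof.** Take $u(t)=\big((-1)^{\lfloor2\omega_jt\rfloor}\big)_{j=1}^d$, where $\omega_j\ge1$ and $\omega_j\tau$ tends to $e_j/2$ modulo $\mathbb Z^d$. The cost tends to zero, so $V=0$.

Let $\nu\cdot m=0$ with $|\nu|=\lambda$. By minimality, some $\nu_j$ is odd, and so $J_1^{\nu_1}\cdots J_d^{\nu_d}$ has no fixed point in $U$. Every $\nu$-path is closed. It must therefore contain a site $i$ with $v_i\ne J_jv_{i-m_j}$ for some $j$. By (4.1) there are at least $cm_1/\lambda$ such inner sites, and each costs at least $4h$.

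For the last assertion, the pigeonhole principle gives, for every integer $Q\ge1$, a primitive vector $\nu$ such that

$$
|\nu|\le Q,\qquad |\nu\cdot\tau|\le KQ^{1-d}. \tag{4.3}
$$

For large $Q$, form the analogous path with steps $\pm\tau_j$ from each $t\in[3\tau_*,4\tau_*]$. Either it meets the set where the right side of (4.2) is nonzero, or $u$ has a discontinuity between $t$ and $t+\nu\cdot\tau$. Thus $\tau_*\le KQ\,x(T)+KNQ^{1-d}$. It remains to take for $Q$ a large multiple of $\lceil N^{1/(d-1)}\rceil$. ∎

The last assertion shows that the loss of accuracy with growing $d$ is not caused by the particular scheme. It affects piecewise constant controls on every mesh, uniform or not.

**Theorem 4.2.** *Let $d\ge2$, $\mathcal S=\{0,e_1,\dots,e_d\}$ and $\tau_*\le T/6$, and let* (H4) *and* (D) *hold. Then there is a problem $(\mathcal P)$, independent of $h$ and satisfying* (H1)–(H3) *with $C=\mathbb R^2\times(-\infty,0]^4$ and linear $\varphi$, such that*

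$$
V_h-V\ge c\,\varepsilon_hL^{-7}\qquad\text{for all sufficiently large }N.
$$

**Proof.** The required problem consists of (4.2) and the problem constructed in Step 1. The two have separate states and controls, and their costs are added. Write $\mathbf e(r):=\exp(2\pi\sqrt{-1}\,r)$, and let $\mathbb T\subset\mathbb C$ be the unit circle.

**Step 1:** *Construction of the problem.* For $l\ge1$, let $p_l$ be proportional to $1/(l\log^2(l+1))$, with $\sum_lp_l=1$. Define the continuous functions

$$
\Phi(s):=\sum_{l\ge1}p_l\,\mathbf e(ls/\tau_1),\qquad \psi(r):=\frac1{\log\log(e^e+1/r)}\ \text{ for }r>0,\qquad\psi(0):=0.
$$

The control is $(s,z,\zeta)\in[0,T]\times\mathbb T\times\mathbb T$. With a superscript $(j)$ indicating delay by $\tau_j$, put

$$
\mathfrak d:=\sum_{j=1}^d\big(|s-s^{(j)}-\tau_j|+|\zeta-\zeta^{(j)}|\big)+|z-z^{(1)}|+|z-\zeta z^{(2)}|,\qquad f:=z-\Phi(s).
$$

Let $f^1,\dots,f^4$ be the four quantities $\pm\operatorname{Re}f$, $\pm\operatorname{Im}f$. Starting from zero, minimize $x_0(T)-\sum_{l=1}^4x_l(T)$ subject to

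$$
\dot x_0=\chi(t)\big(\psi(\mathfrak d)+|s-t|\big),\qquad -\dot x_l\in N_{(-\infty,0]}(x_l)-f^l,\quad l=1,\dots,4.
$$

Put $X(t):=\int_0^tf$. The scalar reflection formula reads $x_l(T)=\int_0^Tf^l-\max_t\int_0^tf^l$. Hence the cost equals

$$
\int_0^T\chi\big(\psi(\mathfrak d)+|s-t|\big)\,dt+\operatorname{osc}\operatorname{Re}X+\operatorname{osc}\operatorname{Im}X, \tag{4.4}
$$

where $\operatorname{osc}$ is the maximum minus the minimum. The same formula, with sums, holds for $(\mathcal P_h)$.

To see that the infimum of (4.4) is zero, divide $[0,1)$ into intervals of lengths $p_l$. Let $l(t)$ be the index of the interval containing $\{\omega t\}$, and take

$$
s(t)=t,\qquad z(t)=\mathbf e(l(t)t/\tau_1),\qquad \zeta(t)=\mathbf e(l(t)\alpha).
$$

For $t\ge\tau_*$, we have $\mathfrak d=0$ whenever $l(t-\tau_j)=l(t)$ for all $j$. Let $\omega\to\infty$ with $\omega\tau\to0$ modulo $\mathbb Z^d$. The measure of the exceptional times tends to zero, and $z$ converges weakly to $\Phi$. Thus the cost tends to zero.

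Now fix a discrete control $(s_i,z_i,\zeta_i)$. Call an inner site *bad* if $\mathfrak d_i>e^{-2/h}$. At such a site $\psi(\mathfrak d_i)\ge c/L$. With $X_k:=h\sum_{i<k}f_i$, put

$$
a:=h\sum_{i\text{ inner}}|s_i-t_i|,\qquad b:=h\,\#\{\text{bad sites}\},\qquad X^*:=\max_k|X_k|.
$$

The discrete cost is at least $c(a+b+X^*)/L$. In view of Proposition 4.1, it suffices to prove the two estimates

$$
a+b\ge c\kappa^{1/2}\quad\text{if }\kappa^{1/2}\ge h^\mu, \tag{4.5}
$$

$$
a+b+X^*+\lambda^{-1}\ge ch^\mu L^{-6}. \tag{4.6}
$$

**Step 2:** *The drift estimate.* Assume $\kappa^{1/2}\ge h^\mu$ and put $R:=\kappa^{-1/2}$. Round $R\rho/\kappa$ to an integer vector, and change its first coordinate by $O(1)$ to obtain $\nu$ with $|\nu\cdot m|\le m_1$. Then $|\nu|\le KR$, and (2.1) gives

$$
\nu\cdot\tau-h\,\nu\cdot m=\nu\cdot\rho+O(h)=\kappa^{1/2}+O(h).
$$

Suppose that the $\nu$-path from $i$ to $i'=i+\nu\cdot m$ has no bad site. Then $s_{i'}-s_i=\nu\cdot\tau+O(Re^{-2/h})$, and hence

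$$
|s_i-t_i|+|s_{i'}-t_{i'}|\ge\kappa^{1/2}/2 .
$$

If at least half of the $\nu$-paths starting in $W$ have no bad site, then $a\ge c\kappa^{1/2}$. Otherwise (4.1) gives $b\ge c/R$. This proves (4.5).

**Step 3:** *Estimates of Fourier coefficients.* Set

$$
M:=\lfloor h^{-2\mu/3}L^{-3}\rfloor,\qquad \sigma:=M^{-3/2}L^{-6},\qquad\alpha_h:=m_2/m_1=\alpha+O(h).
$$

Since $2\mu/3\le2/5$, we have $Mh=o(\sigma)$. In proving (4.6), we may assume that

$$
a+b+X^*\le M^{-3/2}L^{-10}, \tag{4.7}
$$

because the right side is at least $h^\mu L^{-6}$.

From now on $k$ ranges over the integers in $[M,2M)$. Put $\hat f_k:=h\sum_{i\in W}f_i\,\mathbf e(-ki/m_1)$. Summation by parts gives

$$
|\hat f_k|\le2X^*+\frac{4\pi M}{m_1}\Big|\sum_{i\in W}X_i\,\mathbf e(-ki/m_1)\Big|.
$$

Parseval's identity on $\mathbb Z/m_1\mathbb Z$ and the Cauchy–Schwarz inequality then yield

$$
\sum_k|\hat f_k|\le KM^{3/2}X^*. \tag{4.8}
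$$

For $i\in W$ and $2\le j\le d$, let $i\oplus m_j$ be the element of $W$ congruent to $i+m_j$ modulo $m_1$. It is the endpoint of a $\nu$-path from $i$ with $\nu=e_j-qe_1$, where $q$ takes at most two bounded values for each $j$. Call the *link* $(i,j)$ from $i$ to $i\oplus m_j$ *bad* if this path contains a bad site, and *good* otherwise. By (4.1), there are at most $Kb/h$ bad links.

Along a good link, $\zeta$ changes by $O(e^{-2/h})$. Along a good link $(i,2)$ we also have

$$
z_{i\oplus m_2}=\zeta_iz_i+O(e^{-2/h}),\qquad s_{i\oplus m_2}-s_i=\tau_2-q\tau_1+O(e^{-2/h}). \tag{4.9}
$$

Suppose that $A\subset W$, that $|y_i|=1$, and that for all but $n_A$ elements $i\in A$ we have $i\oplus m_2\in A$ and $y_{i\oplus m_2}=\mathbf e(\beta)y_i+O(e^{-1/h})$. Then

$$
\Big|h\sum_{i\in A}y_i\,\mathbf e(-ki/m_1)\Big|\le\frac{Kh\,(n_A+e^{-1/h}\#A)}{\|\beta-k\alpha_h\|_{\mathbb Z}}. \tag{4.10}
$$

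Indeed, multiplying the sum by $\mathbf e(\beta-k\alpha_h)$ amounts to shifting the summation index by $m_2$, and so changes it by at most the numerator.

We apply (4.10) to two families of sums.

- For each connected component $A$ of the undirected graph of good links, take $y_i=z_i$, and let $\mathbf e(\beta_A)$ be the value of $\zeta$ at one site of $A$. Denote the sum in (4.10) by $Z_{A,k}$.
- For each integer $1\le l\le e^{1/h}$, take $A=W$, $y_i=\mathbf e(ls_i/\tau_1)$ and $\beta=l\alpha$. Denote the sum by $Y_{l,k}$.

By (4.9), the hypothesis holds in both cases, with $n_A$ equal to the number of bad links starting in $A$. Since $\sum_{l>e^{1/h}}p_l\le Kh$, we have

$$
\hat f_k=\sum_AZ_{A,k}-\sum_{l\le e^{1/h}}p_lY_{l,k}+O(h). \tag{4.11}
$$

**Step 4:** *Many values of $\zeta$ must occur.* Call $\beta$ *resonant* with $k$ if $\|\beta-k\alpha_h\|_{\mathbb Z}<\sigma$. By (D) and $Mh=o(\sigma)$, the points $k\alpha_h$ are $2\sigma$-separated modulo one. Hence each $\beta$ is resonant with at most one $k$, and the sum of $\|\beta-k\alpha_h\|_{\mathbb Z}^{-1}$ over the other $k$ is at most $KL/\sigma$.

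Let $A_k$ be the union of the components $A$ whose $\beta_A$ is resonant with $k$. These sets are disjoint. Let $E_k$ be the sum of the absolute values of $\hat f_k$, of all nonresonant terms in (4.11), and of the remainder there. By (4.7), (4.8) and (4.10),

$$
\sum_kE_k\le K\big(M^{3/2}X^*+L\sigma^{-1}(b+e^{-1/h})+Mh\big)\le KL^{-3}. \tag{4.12}
$$

It remains to examine the resonant terms of (4.11). Those of the form $Z_{A,k}$ contribute at most $h\,\#A_k$ in absolute value.

The number $l\alpha$ is resonant with $k$ when $l=k$. By (D), any two indices $l$ for which $l\alpha$ is resonant with $k$ differ by at least $(\gamma/(2\sigma))^{2/3}=cML^4>2M$. Since $p_l$ is decreasing and sums to one, the resonant indices $l\ne k$ have total weight at most $K/(ML^4)$. This is $o(p_k)$, because $p_k\ge c/(ML^2)$.

Finally, $|s_i/\tau_1-i/m_1|\le K(|s_i-t_i|+h)$, and therefore

$$
Y_{k,k}=\tau_1+O(M(a+h))=\tau_1+o(1).
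$$

Thus (4.11) implies $h\,\#A_k+E_k\ge c/(ML^2)$ for every $k$. By (4.12) and the disjointness of the sets $A_k$, at least $M/2$ indices $k$ satisfy

$$
\frac c{hML^2}\le\#A_k\le\frac{4m_1}M. \tag{4.13}
$$

**Step 5:** *The cost of the interfaces.* Put $r:=\lceil(8m_1/M)^{1/(d-1)}\rceil$. Since $1-2\mu/3=(d-1)\mu$, we have $r\le Kh^{-\mu}L^3$.

Consider the $r^{d-1}$ shifts $\nu_2m_2+\dots+\nu_dm_d$ with $0\le\nu_j<r$. If two of them coincide modulo $m_1$, then $\lambda\le Kr$, and (4.6) follows. Assume therefore that they are distinct.

Let $k$ satisfy (4.13). Since $r^{d-1}\ge2\,\#A_k$, each point of $A_k$ is moved out of $A_k$ by at least half of the shifts. Hence some shift moves at least half of $A_k$ out of $A_k$. Write this shift as a fixed succession of at most $dr$ steps $\oplus\,m_j$.

Each point that leaves $A_k$ crosses a link that starts in $A_k$ and ends outside it. Such a link is bad, and it is used by at most $dr$ starting points. Consequently, at least $\#A_k/(2dr)$ bad links start in $A_k$. Summing over the indices in (4.13) gives

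$$
b\ge\frac c{rL^2}\ge ch^\mu L^{-5}.
$$

This proves (4.6) and the theorem. ∎

## 5. Convergence Exponents for Typical Delays

The preceding results reduce the rate of convergence to the arithmetic of $m$, which we now evaluate.

**Theorem 5.1.** *Let $d\ge2$ and $\mathcal S=\{0,e_1,\dots,e_d\}$. Assertions* (i) *and* (ii) *hold for almost every $\tau\in(0,T/6)^d$.*

**(i)** *Every problem satisfies $\mathcal E_h\le Kh^{1/d}L^{5/2}$ for all large $N$. Problem (4.2) satisfies $V_h-V\ge ch^{1/d}$ for infinitely many $N$.*

**(ii)** *Let $\mu_0:=\min\{1/2,\mu\}$. For all large powers of two $N$, every problem satisfies $\mathcal E_h\le Kh^{\mu_0}L^{3/2}$, and the problem of Theorem 4.2 satisfies $V_h-V\ge ch^{\mu_0}L^{-8}$.*

**(iii)** *Let $\omega(h)>0$ tend to zero as $h\to0$. For a residual set of $\tau\in(0,T/6)^d$, problem (4.2) satisfies $V_h-V\ge\omega(h)$ for infinitely many powers of two $N$.*

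**Proof.** (i) The set of $\tau$ with $|\nu\cdot\tau|\le s$ has measure at most $Ks/|\nu|$. By the Borel–Cantelli lemma, almost every $\tau$ satisfies

$$
|\nu\cdot\tau|\ge c|\nu|^{1-d}\log^{-2}(1+|\nu|)\qquad\text{for all }\nu\ne0 .
$$

Since $\nu\cdot m=0$ implies $|\nu\cdot\tau|\le K|\nu|h$, we get $\lambda^{-1}\le Kh^{1/d}L$. Theorem 3.5(i) now gives the upper bound.

For the lower bound put $\beta:=\tau/T$. By the Borel–Cantelli lemma again, for almost every $\beta$ and every $K$, the inequality

$$
\|N'\beta-m'\|\le K(N')^{-1/(d-1)} \tag{5.1}
$$

has only finitely many integer solutions $(N',m')$ with $N'\ge1$. By (H4), its left side never vanishes.

By (4.3) and (H4), there are vectors $\nu$ with $Q:=|\nu|$ arbitrarily large and $|\nu\cdot\beta|\le KQ^{1-d}$. The orthogonal projection $\beta'$ of $\beta$ onto $\nu^\perp$ then satisfies $\|\beta-\beta'\|\le K_0Q^{-d}$. The lattice $\mathbb Z\times(\mathbb Z^d\cap\nu^\perp)$ has covolume at most $\sqrt d\,Q$. For a large constant $K_1$, Minkowski's theorem gives a nonzero point $(N',m')$ of this lattice with

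$$
0\le N'\le\frac{Q^d}{8K_0},\qquad\|m'-N'\beta'\|\le\frac{K_1}Q .
$$

For large $Q$ we have $N'\ne0$. If $N'\le Q^{d-1}$, then $\|N'\beta-m'\|\le K/Q$, and so (5.1) holds. This is impossible for large $Q$, and hence $N'>Q^{d-1}$.

Put $c_0:=1/(8\max\{K_0,K_1\})$, $l:=\max\{1,\lfloor c_0Q^d/N'\rfloor\}$ and $N:=lN'$. For large $Q$ we then have $N\ge c_0Q^d/2$ and $\|lm'-N\beta\|\le1/4$. Thus the rounded vector for this $N$ is $m=lm'$, and $\lambda\le Q\le KN^{1/d}$. Proposition 4.1 applies.

(ii) Let $\nu$ be primitive with $|\nu|\le N$. For each integer $0\le k<|\nu|N$, there is $z_k\in\mathbb Z^d$ with $\nu\cdot z_k=k$ and $|z_k|\le dN$. To find it, choose $j$ with $|\nu_j|=|\nu|$, take any integer solution, and reduce its other coordinates modulo $|\nu|$ using the vectors $\nu_je_l-\nu_le_j$.

The translates of $\mathbb Z^d\cap\nu^\perp\cap[0,N]^d$ by the $z_k$ are disjoint and lie in a cube of side $KN$. So this set has at most $KN^{d-1}/|\nu|$ points. Each $m$ arises from a set of $\tau$ of measure at most $h^d$. Summing over $|\nu|\le h^{-\mu}$ gives

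$$
\operatorname{meas}\{\tau:\lambda\le h^{-\mu}\}\le Kh^{1-(d-1)\mu}=Kh^{2/(3d-1)} .
$$

This is summable over powers of two $N$. Hence, for almost every $\tau$, we have $\lambda^{-1}\le h^\mu$ on all fine dyadic meshes. Together with $\kappa\le Kh$, this yields $\varepsilon_h\le Kh^{\mu_0}$.

If $d\ge3$, then $\varepsilon_h\ge h^\mu=h^{\mu_0}$. If $d=2$, the inequality $\kappa\le hL^{-2}$ defines a strip in each square of side $h$ on which $m$ is constant. It therefore holds on a set of measure at most $KL^{-2}$, which is again summable. Thus $\varepsilon_h\ge h^{1/2}/L$ eventually, for almost every $\tau$. Theorems 3.5(ii) and 4.2 give the assertion.

(iii) Suppose that $\tau/T$ has dyadic rational coordinates. For all large powers of two $N$, we have $m=N\tau/T$, so $\lambda$ is constant and $\lambda^{-1}>\omega(h)^{1/2}$. For each such $N$, all nearby $\tau$ give the same $m$. Hence, for every $N_0$, the set of $\tau$ satisfying this inequality for some power of two $N\ge N_0$ contains an open dense set. Condition (H4) also holds on a residual set. The assertion follows from Proposition 4.1. ∎

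## 6. Conclusions

For polyhedral sweeping processes, neither a nonconvex control set nor a Lipschitz time-varying state delay reduces the first-order accuracy of the projected Euler scheme. The same is true of commensurate control delays. Rationally independent control delays do reduce it. Under the assumptions of Theorem 4.2, formula (1.1) describes the worst-case error on every fine uniform mesh up to logarithmic factors. Since $\kappa$ and $\lambda$ depend only on $\tau$ and $h$, the formula can be used to select a mesh before the discrete problem is solved.

Several questions remain open. We have not determined the exact logarithmic factors. The lower bounds $h^\mu$ and $\kappa^{1/2}$ use a perturbation that is only continuous in the control, and we do not know the dyadic exponent for smooth data. Time-varying control delays, nonpolyhedral moving sets, and endpoint constraints are not covered by the present estimates.
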